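# The Worst-Case Efficiency of Multiuser Greedy Link Scheduling in Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy link scheduling is throughput optimal in tree networks with point-to-point links. We ask how much of this survives for the Multiuser Greedy Maximum Weight (MGMW) scheduler of Sridharan, Koksal and Uysal-Biyikoglu, under node exclusive interference and single-hop traffic. We first show that their optimality theorem for trees fails on a four-edge path with one two-user Gaussian Multiple Access Channel (MAC). We then prove that the worst-case efficiency ratio, over trees whose multiuser links are fixed-rate Gaussian MACs with at most $n$ users, is $\Theta(1/\sqrt n)$. The guarantee holds for every tie-breaking rule. The matching example is unstable under constant arrivals with a suitable tie-breaking rule, and under every rule once an arbitrarily small total amount of traffic is added. Its local pooling upper bound is at least $1/2$, so this bound can overestimate the efficiency ratio by a factor of order $\sqrt n$.

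## I. INTRODUCTION

Maximum weight scheduling stabilizes a wireless network throughout its stability region [2], but it solves a global optimization problem in every slot. Greedy scheduling instead activates links one at a time, heaviest first. Its performance is measured by the efficiency ratio, the fraction of the stability region that it is guaranteed to support.

For point-to-point links this ratio is well understood. Dimakis and Walrand [3] introduced the local pooling condition for throughput optimality. Under node exclusive interference, trees satisfy the condition [4], and all graphs that satisfy it have been classified [6]. Joo, Lin and Shroff [5] showed that the efficiency ratio equals a local pooling factor.

Sridharan, Koksal and Uysal-Biyikoglu [1] extended greedy scheduling to links formed by a MAC or a Broadcast Channel (BC). They bound the efficiency ratio of their scheduler, MGMW, by two local pooling parameters $\sigma_M^L$ and $\sigma_M^U$, and they state that it is throughput optimal in a class of trees. They treat two-user links and indicate that the framework extends to $n$ users. A schedule is then a hypergraph matching, as in [7]. The classical analysis of the greedy algorithm [8], combined with [9], gives an efficiency ratio of at least $1/(n+1)$. We know of no better guarantee for trees with $n$-user links.

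In this paper, we determine how far a guarantee for trees can go. We first give a counterexample to the tree theorem of [1]. We then show that MGMW achieves at least $1/(1+2\sqrt{n-1})$ in every tree whose multiuser links are all MACs or all BCs. Our main result is a Gaussian MAC tree in which fixed-rate MGMW achieves only $O(1/\sqrt n)$. The links and rates of this tree are chosen adversarially. Its instability uses either the ties that [1] leaves unresolved or, for an arbitrary tie rule, extra traffic of arbitrarily small total volume.

The instability is of a kind that $\sigma_M^U$ does not detect. The queues at the root grow linearly, while the other queues oscillate on many time scales and keep the root from using its best link. Oscillatory instability is familiar from networks in which jobs move between queues [11], including under maximum weight and longest-queue policies [12]. Here every packet leaves after one hop, and the oscillations propagate only through interference.

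Section II gives the model, Section III states the results, and Section IV describes the construction. The longer proofs are in the appendices.

## II. SYSTEM MODEL

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ whose underlying graph is a tree. Edge $e$ has capacity $c_e$ and a real-valued queue $Q_e$. A *link* $m$ is a set of at most $n$ edges with a fixed rate vector $\vec r_m$ supported on them.

Every edge is a point-to-point link of rate $c_e$. The network also specifies a list of multiuser links. The edges of such a link share a receiver (MAC) or a transmitter (BC), and their rates satisfy

$$0<r_{m,e}<c_e,\qquad \sum_{e\in m}r_{m,e}/c_e>1. \tag{1}$$

A *MAC tree* has no BC links, and a *BC tree* has no MAC links.

Let $\Phi(P)=F\ln(1+P/F)$, where $F$ is the bandwidth. A MAC tree is *Gaussian* if there are $F$ and received powers $P_e$ such that $c_e=\Phi(P_e)$ and every multiuser link satisfies

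$$\sum_{e\in U}r_{m,e}\le\Phi\Big(\sum_{e\in U}P_e\Big)\quad\text{for all }U\subseteq m,\text{ with equality for }U=m. \tag{2}$$

Thus each link operates on the dominant face of its Gaussian capacity region [13].

A *schedule* is a set of links with no node in common. The stability region $\Lambda$ consists of the nonnegative vectors dominated by convex combinations of rate vectors of schedules. If the schedule in slot $t$ has rate vector $\vec r(t)$, then

$$\vec Q(t+1)=(\vec Q(t)-\vec r(t))^++\vec a(t+1).$$

The arrival vectors $\vec a(t)$ are i.i.d. over slots, with mean $\vec\lambda$ and finite variance. The network is *stable* if the time average of $\mathbb E\|\vec Q(t)\|_1$ is bounded from every initial state.

The weight of link $m$ is $W_m=\vec Q\cdot\vec r_m$. MGMW selects a heaviest remaining link, deletes all links that meet it, and repeats. It prefers a point-to-point link in a tie. A *tie rule* resolves all other ties as a function of $\vec Q$. Links are therefore selected in nonincreasing order of weight, and every link meets a selected link that is at least as heavy.

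**Definition 1.** The *efficiency ratio* $\gamma^*$ is the supremum of all $\gamma$ such that MGMW is stable for every tie rule and every arrival process with $\vec\lambda\in\gamma\Lambda$. For a fixed tie rule $\pi$, we define $\gamma_\pi$ in the same way, except that stability must persist when deterministic traffic of finite total volume is added to the arrivals.

We also recall the upper bound of [1]. Let $L_{MW}$ be the set of heaviest links for some $\vec Q\ne0$. Let $\vec\nu$ be a convex combination of rate vectors that MGMW can select when $L_{MW}$ is the set of heaviest links. Then $\sigma_M^U$ is the infimum of all $\sigma$ such that $\sigma\vec\mu\succeq\vec\nu$ on the edges of $L_{MW}$, for some such $L_{MW}$ and $\vec\nu$ and some $\vec\mu\in\Lambda$. In [1], $\vec\mu$ is restricted to schedules on those edges, which can only increase the infimum.

## III. PERFORMANCE OF MGMW IN TREE NETWORKS

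### A. A Tree in Which MGMW Is Not Throughput Optimal

Theorem 3 of [1] asserts that $\gamma^*=1$ in any tree whose two-user links are edge-disjoint and satisfy $\|\vec r_m\|_2^2>\max_{e\in m}c_er_{m,e}$. Consider the path

$$d_1\xrightarrow{\;1\;}d_2\xrightarrow{\;2\;}d_3\xleftarrow{\;3\;}d_4\xleftarrow{\;4\;}d_5$$

with unit capacities and a single MAC link $(2,3)$ of rates $(r,r)$. For a Gaussian MAC in which both users have signal-to-noise ratio $P$, we have $r=\ln(1+2P)/(2\ln(1+P))\in(1/2,1)$. Since $2r^2>r$, the hypotheses of that theorem hold.

**Theorem 1.** *In this network, $\gamma^*$ and every $\gamma_\pi$ are at most $2r/(1+r)$. This bound is less than one and tends to $2/3$ as $P\to\infty$.*

*Proof:* We use the traffic pattern of [5], also used in [1]. Let $\vec k=(2r,1,1,2r)$. In each slot, $\epsilon\vec k$ arrives together with one of two vectors: $(1,0,0,1)$ with probability $r/(1+r)$, or $(0,r,r,0)$ otherwise.

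At a positive multiple of $\vec k$, links $1$, $4$ and $(2,3)$ have equal weights. Adding the first vector makes links $1$ and $4$ strictly heaviest. Adding the second makes $(2,3)$ strictly heaviest. In both cases MGMW serves exactly the added vector. Starting from empty queues, the backlog after $t$ slots is therefore $t\epsilon\vec k$.

The arrival rate is $\frac r{1+r}(1,1,1,1)+\epsilon\vec k$. The schedules $\{1,3\}$ and $\{2,4\}$ show that $\frac12(1,1,1,1)\in\Lambda$. Letting $\epsilon\to0$ completes the proof. ∎

The dual feasibility check in Appendix C of [1] overlooks schedules such as $\{1,3\}$, which serve a leaf edge together with the far edge of an adjacent multiuser link.

### B. A Guarantee for Trees

For large $n$, trees still admit a much better guarantee than $1/(n+1)$.

**Theorem 2.** *Let every link have at most $n$ edges, where $n\ge2$. In a MAC tree or a BC tree, $\gamma^*$ and every $\gamma_\pi$ are at least*

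$$\frac1{1+2\sqrt{n-1}}.$$

*In a tree with both kinds of links, they are at least $1/(6n^{2/3})$.*

*Proof:* See Appendix A. ∎

### C. Tightness of the Guarantee

**Theorem 3.** *For every integer $M\ge100$, there is a Gaussian MAC tree with at most $25M^2$ edges per link, and a vector $\vec\lambda\in(24/M)\Lambda$, with the following properties.*

*(a) With constant arrivals $\vec\lambda$, a queue grows linearly for some initial state and some tie rule. Hence $\gamma^*\le24/M$.*

*(b) For every $\epsilon>0$, one can add deterministic traffic of total volume at most $\epsilon$ so that the same growth occurs under every tie rule. Hence $\gamma_\pi\le24/M$ for all $\pi$.*

*(c) $\sigma_M^U\ge1/2$.*

*Proof:* The network is described in Section IV and analyzed in Appendix C. ∎

**Corollary 1.** *For $n\ge2$, let $\Gamma_n$ be the infimum of $\gamma^*$ over Gaussian MAC trees with at most $n$ edges per link. Then*

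$$\frac1{1+2\sqrt{n-1}}\le\Gamma_n\le\frac{500}{\sqrt n}.$$

*Proof:* The lower bound is Theorem 2. The upper bound is trivial for $n<250000$. For larger $n$, take $M=\lfloor\sqrt n/5\rfloor$ in Theorem 3. ∎

## IV. A TREE NETWORK WITH EFFICIENCY RATIO $O(1/\sqrt n)$

Throughout, $M\ge100$, $\eta=1/M$ and $\kappa=\eta/100$.

### A. Stations, Ports and Registers

The receivers of the network are called *stations*, and they are arranged in a rooted tree. Between a station and each of its children lies a *port*, which is a transmitter with an edge to each of the two. It is the *upper port* of the child and a *lower port* of the parent. Port edges carry no traffic.

A station has one, two or three *registers*. A register has a level $q>0$, a speed $s_q$ and a load $\rho_q>0$. A *mode* of the station assigns a fraction $f_q\in[0,1]$ to each register and specifies a set of required ports. The mode has weight $\sum_qf_qq$. Selecting it updates each level by

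$$q\leftarrow(q-f_qs_q)^++\rho_qs_q. \tag{3}$$

There is one link for each mode and each set of adjacent ports containing the required ones. These links have equal weights. When MGMW selects a mode, the tie rule can therefore decide which of the free, non-required ports it occupies.

**Lemma 1.** *Suppose that every station has a mode that requires no ports and has all fractions at least $\kappa$. Then the system is realized by a Gaussian MAC tree with constant arrivals, in which MGMW selects exactly one mode at each station in each slot and selects no point-to-point link. A link with $p$ ports has at most $900M+p+1$ edges. Each multiuser link has a private edge, which has no arrivals and lies in no other multiuser link.*

*Proof:* See Appendix B. ∎

### B. The Network

Let $\ell_k=\eta(1+\eta/2)^k$, and let $D$ be the least integer with $\ell_{D-1}\ge1$. Then $\ell_{D-1}<1+\eta/2$ and $2^{D-2}\ge6M$. The stations have depths $0,\dots,D$, and they are labeled as follows.

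(i) A station of depth at most $D-3$ has $12M^2$ children, one for each choice of a *phase* in $\mathbb Z_{6M}$, a *bit* in $\{0,1\}$ and a *color* in $\mathbb Z_M$.

(ii) A station of depth $D-2$ has $M^2$ children. They all have phase $\sum_i\beta_i2^{i-1}\bmod 6M$, where $\beta_1,\dots,\beta_{D-2}$ are the bits on the path from the root to that station.

(iii) A station of depth $D-1$ has one child of each phase.

Only the stations of depths $1,\dots,D-2$ have colors.

Let $\tau$ be the reciprocal of a large integer, and put

$$s_k=\frac{\eta\ell_{k-1}}{8\tau^k},\qquad s_y=\tau^{-D-1},\qquad s_z=\tau^{-D-2}.$$

A station of depth $k\ge1$ has a register $x$ of speed $s_k$ and load $2\eta$, and a register $y$ of speed $s_y$ and load $6\eta$. If $k\le D-1$, it also has a register $z$ of speed $s_z$. The load of $z$ is $3\eta$ for $k\le D-2$. The $M^2$ siblings in each family at depth $D-1$ have $z$-loads $\rho_1,\dots,\rho_{M^2}\in(3\eta,4\eta)$, where $1,\rho_1,\dots,\rho_{M^2}$ are linearly independent over $\mathbb Q$. Table I lists the modes.

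| Mode | Fractions for $(x,y,z)$ | Weight | Required ports |
|---|---|---|---|
| $\mathsf A$ | $(1,\eta,0)$ | $x+\eta y$ | upper port |
| $\mathsf B$ | $(0,1,0)$ | $y$ | none |
| $\mathsf C$ | $(0,0,1)$ | $z$ | all lower ports |
| $\mathsf I$ | $(\kappa,\kappa,\kappa)$ | $\kappa(x+y+z)$ | none |

Table I: Modes of a non-root station. Register $z$ and mode $\mathsf C$ are absent at depth $D$.

The root has a single register $z$, of speed $M$ and load $2\eta$. It has mode $\mathsf C$, and a mode $\mathsf I$ with fraction $\eta$ and no required ports. By (3), each selection of $\mathsf I$ raises its level by one, provided that the level is at least one.

### C. The Tie Rule

The *depth-$k$ window* of index $j$ is the time interval $[e^{j\tau^k},e^{(j+1)\tau^k})$. Each window is a union of windows of the next depth.

Consider a station of depth $k$ and phase $\phi$. Its *own windows* are the depth-$k$ windows with $j\equiv\phi\pmod{6M}$. Its *release windows* are those with $j\equiv\phi-1,\phi,\dots,\phi+8$. The remaining windows are its *hold windows*. Put $\xi_k=(1-\eta/8)\ell_{k-1}$.

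When a mode is selected in slot $t$, it occupies free, non-required ports according to two rules.

**(R1)** It occupies the port leading to a child of depth $k$ exactly when the child is in a hold window and, in addition, the child has $x<\xi_kt$ or $t$ is odd. In such a slot we say that the port is *requested*.

**(R2)** It occupies the upper port unless the parent has a color and $t$ is congruent to that color modulo $M$.

Other ties are resolved in a fixed order.

The idea is as follows. A parent blocks mode $\mathsf A$ of a child until the child's $x$ nearly reaches the parent's weight, and then releases it. Mode $\mathsf A$ underserves $y$, so the child's weight rises to about $x/(1-\eta)$. After $D$ such steps, the weight exceeds that of the root's mode $\mathsf C$.

The $z$ registers carry this large weight back up the tree, where it blocks the root's mode $\mathsf C$. A parent needs $\Theta(M)$ phases because its children must recharge. It needs $M$ colors because each $z$ can be served at a high weight in only an $O(1/M)$ fraction of the slots. This accounts for the link size $\Theta(M^2)$.

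## V. CONCLUSIONS

MGMW need not be throughput optimal in a tree, even with a single two-user link. In fixed-rate Gaussian MAC trees with $n$-user links, its worst-case efficiency ratio is $\Theta(1/\sqrt n)$, and the bound $\sigma_M^U$ can miss this loss by a factor of order $\sqrt n$.

Our example is large, its channel gains vary widely, and its list of links is not closed under taking subsets. We have not proved a matching upper bound for Gaussian BC trees, for variable-rate MGMW, or for a prescribed tie rule with exactly i.i.d. arrivals. For trees with both MAC and BC links, our results place the worst case between the orders $n^{-2/3}$ and $n^{-1/2}$.

## APPENDIX A
## PROOF OF THEOREM 2

Suppose that there are constants $\omega_e>0$ and $K$ such that, for every $\vec Q$, the rate vector $\vec r$ selected by MGMW satisfies

$$\Psi(\vec Q):=\max_{\vec\mu\in\Lambda}\sum_e\omega_eQ_e\mu_e\le K\sum_e\omega_eQ_er_e. \tag{4}$$

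Let $V=\sum_e\omega_eQ_e^2$, and let $\vec\lambda\in\gamma\Lambda$ with $\gamma<1/K$. We have

$$((Q-r)^++a)^2\le Q^2+2Q(a-r)+a^2+r^2.$$

The conditional drift of $V$ is therefore at most a constant minus $2(1/K-\gamma)\Psi(\vec Q)$. Since $\Psi(\vec Q)$ is at least a positive multiple of $\|\vec Q\|_1$, summing over slots proves stability. Extra traffic of finite volume adds at most a constant and a term $\epsilon_t\|\vec Q\|_1$ with $\epsilon_t\to0$, which does not affect the conclusion.

It remains to prove (4). We discount geometrically with depth, as in the standard bound on the spectral radius of a tree [10]. Given any schedule, *charge* each of its links to an MGMW link that meets it and is at least as heavy. The links charged to a given link $m$ are disjoint, so there are at most $n+1$ of them.

*MAC trees and BC trees.* In a MAC tree, call the receiver of a link its center. In a BC tree, use the transmitter. Split each node $u$ into adjacent vertices $u$ and $u^*$, and reattach the edges with center $u$ to $u^*$. The result is a tree in which all nodes of a link with center $u$ are neighbors of $u^*$.

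Root this tree at a starred vertex, and let $d(u)$ be half the depth of $u^*$. Give the edges with center $u$ the multiplier $\omega_e=\theta^{d(u)}$, where $\theta=(n-1)^{-1/2}$.

Let $m$ have center $u$. Among the links charged to $m$, at most one has center $u$. At most one contains the parent of $u^*$, and its center has depth at least $d(u)-1$. All others have centers of depth $d(u)+1$. Since $\theta\le1$, inequality (4) holds with

$$K=1+\theta^{-1}+(n-1)\theta=1+2\sqrt{n-1}.$$

*General trees.* Root $\mathcal G$ at any node. The center of a multiuser link is its shared node, and the center of an edge is its upper endpoint. Let $d(m)$ be the depth of the center of $m$, and put $\omega_e=\theta^{d(e)}$ with $\theta=n^{-1/3}$.

For a schedule $S$, let $Z(S)=\sum_{m\in S}\theta^{d(m)}W_m$. Let $S'$ consist of those edges in the multiuser links of $S$ that join a center to its parent. Then $S'$ is also a schedule, and the value $\sum_e\omega_eQ_er_e$ of $S$ lies between $Z(S)$ and $Z(S)+Z(S')$.

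Let $m$ be an MGMW link with center $u$. At most one link charged to $m$ contains the parent of $u$, and its depth is at least $d(m)-2$. At most one other contains $u$, and its depth is at least $d(m)$. There are at most $n$ others, all of depth at least $d(m)+1$. Hence $Z$ of any schedule is at most $\theta^{-2}+1+n\theta\le3n^{2/3}$ times $Z$ of the MGMW schedule. Applying this to $S$ and $S'$ gives (4) with $K=6n^{2/3}$. ∎

## APPENDIX B
## PROOF OF LEMMA 1

Let $h=300M$. We represent a register of speed $s$ and load $\rho$ by $h$ leaves transmitting to its station. Each leaf edge has capacity $2\sqrt{s/h}$, constant arrivals $\rho\sqrt{s/h}$, and queue length $q/\sqrt{hs}$. A mode with fraction $f>0$ contains all $h$ edges, at rate $f\sqrt{s/h}$ each. They contribute $fq$ to its weight, and their queues follow (3). Port edges have capacity $2$, rate $1$ in each multiuser link that contains them, and empty queues.

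A point-to-point link has weight zero or $2q/h<\kappa q$. Whenever it is available, so is the strictly heavier link, without ports, of the mode in the hypothesis. Thus no point-to-point link is ever a heaviest remaining link, and each station selects exactly one mode. In particular, the $h$ queues of a register remain equal.

Define $P_e$ by $\Phi(P_e)=c_e$. As $F\to\infty$, we have $\Phi(\sum_{e\in U}P_e)\to\sum_{e\in U}c_e$ for every edge set $U$. All rates so far are at most $c_e/2$. We can therefore fix $F$ so that all inequalities in (2) hold.

To obtain equality, add to each multiuser link $m$ a new leaf with no traffic, power $P'$ and rate

$$r'=\Phi(P(m)+P')-r(m),$$

where $P(\cdot)$ and $r(\cdot)$ denote sums over the old edges. For every proper subset $U$ of the old edges,

$$r(U)+r'-\Phi(P(U)+P')\longrightarrow-r(m\setminus U)<0\qquad\text{as }P'\to\infty.$$

So (2) holds for large $P'$. Also $r'>0$ for large $P'$, and the case $U=\emptyset$ gives $r'<\Phi(P')$. The sum rate of the link exceeds the capacity of each of its edges, which gives (1). ∎

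## APPENDIX C
## PROOF OF THEOREM 3

By Lemma 1, the links have at most $900M+12M^2+2\le25M^2$ edges.

Stations whose depths have the same parity share no port. Choose a parity uniformly at random. Let each station of that parity use $\mathsf A$, $\mathsf B$ and $\mathsf C$ with probabilities $1/6$, $1/2$ and $1/3$, idling if the mode is absent. This serves $x$, $y$ and $z$ with average fractions at least $1/12$, $1/4$ and $1/6$. Their loads are at most $2\eta$, $6\eta$ and $4\eta$, so $\vec\lambda\in24\eta\Lambda$.

We first study an *auxiliary run*, in which the root's mode $\mathsf C$ is deleted. It starts in slot $t_0=\tau^{-2D-5}$, with root level $t_0$ and all other levels equal to one, and it follows (R1) and (R2). The root has level $t$ in slot $t$, so its mode $\mathsf I$ has weight $\ell_0t$. We will show that the deletion eventually makes no difference.

We keep $M$ and the $\rho_i$ fixed and take $\tau$ sufficiently small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$, uniformly over stations and slots $t\ge t_0$. Each term of the sequence

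$$1,\ s_1,\ \dots,\ s_D,\ s_y,\ s_z,\ \sqrt{t_0}$$

is negligible compared with the next.

A station *fires* when it selects $\mathsf C$ with $z\ge s_z$. Put $\iota=\eta t/16$, evaluated in the current slot. Since $\iota>s_z$, any selection of $\mathsf C$ with weight at least $\iota$ is a firing.

**Lemma 2.** *In the auxiliary run, all levels are at most $2t$. For a station of depth $k\ge1$, the following hold over any $N$ consecutive slots ending at time $t$.*

*(D1) If $y>\iota$ throughout and $\mathsf A$ is selected at most $(N+1)/2$ times, then $y$ falls by at least $s_yN/3-o(t)$.*

*(D2) If $x>\iota$ throughout and the upper port is requested in $N'$ slots, then $x$ falls by at least $s_k(0.84N-N')-o(t)$.*

*(D3) If the slots lie in release windows, and $x>\iota$ and $y<x/(1-\eta)$ throughout, then $y$ rises by at least $\eta s_yN-o(t)$.*

*Moreover, at all times,*

$$x\le\xi_kt+o(t),\qquad y\le\max\Big\{\frac x{1-\eta},\,\iota\Big\}+o(t). \tag{5}$$

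*Mode $\mathsf I$ has weight less than $\iota$, and modes $\mathsf A$ and $\mathsf B$ have weights less than $(1+\eta)\ell_{k-1}t$.*

*Proof:* We work up to the first time, if there is one, at which a level exceeds $2t$. Before then, $\mathsf I$ has weight at most $6\kappa t<\iota$ at non-root stations. Levels are nonnegative, so (3) shows that in $N$ consecutive slots a station

- fires at most $4\eta N+2t/s_z$ times, and
- selects $\mathsf B$ with $y\ge s_y$ at most $6\eta N+2t/s_y$ times.

In (D1), mode $\mathsf B$ is heavier than $\mathsf I$. It is therefore selected unless the station selects $\mathsf A$ or fires. The change in $y$ is at most

$$s_y\big(6\eta N-(N-1)/2+4\eta N+2t/s_z\big),$$

which gives the claim.

In (D2), consider a slot without a request. Mode $\mathsf A$ is selected unless the station fires, its parent fires, or the station selects $\mathsf B$ with $y\ge s_y$. There are at most $14\eta N+6t/s_y$ such exceptions. The load of $x$ is $2\eta$, and $16\eta\le0.16$, so (D2) follows.

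In (D3), mode $\mathsf A$ is strictly heavier than $\mathsf B$ and $\mathsf I$. The station therefore selects $\mathsf A$ or $\mathsf C$ unless its parent fires. The total service to $y$ is at most $s_y(\eta N+4\eta N+2t/s_z)$, while its arrivals are $6\eta s_yN$.

We use these estimates through a last-crossing argument. Suppose that a level drifts toward a threshold whenever it is on one side of it, and that the threshold moves negligibly slowly in comparison. Apply the drift estimate to the slots since the level last crossed to that side. A single step is $o(t)$, so after the level has once reached the threshold, it is never more than $o(t)$ away on that side.

When $x\ge\xi_kt$, requests occur only in odd slots. Thus (D2) gives the first bound in (5). When $y>x/(1-\eta)$, mode $\mathsf B$ is strictly heavier than $\mathsf A$, so $\mathsf A$ is not selected. Thus (D1) gives the second bound. It follows that $\mathsf A$ and $\mathsf B$ have weights at most

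$$\frac{\xi_kt}{1-\eta}+o(t)<(1+\eta)\ell_{k-1}t<1.1t.$$

Finally, a non-root station selects $\mathsf C$ whenever $z$ exceeds the weights of its other modes and of all modes of its children. Induction upward from depth $D-1$ gives $z\le1.1t+(D-k)s_z<2t$. Hence no level ever exceeds $2t$. ∎

Call a station of depth $k\ge1$ *powered* in slot $t$ if $y\ge\ell_kt$. The root is always powered. A powered station of depth $k$ has a mode of weight at least $\ell_kt$ that requires no ports. A powered non-root station does not select $\mathsf I$.

**Lemma 3.** *Let $J$ be an own window of a station $v$ of depth $k\ge1$. Suppose that its parent is powered during $J$ and the preceding $60M^2$ depth-$k$ windows. Then $v$ is powered during $J$ and the second half of the window before $J$.*

*Proof:* Time varies by a factor $1+o(1)$ over these windows. Put $\ell=\ell_{k-1}$ and $\Delta=\eta\ell t/8$. Each window has $(1+o(1))\Delta/s_k$ slots, and $\xi_kt=\ell t-\Delta$. A *frame* consists of ten release windows followed by $6M-10$ hold windows. Consider a complete frame in the given period.

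We claim that throughout its hold windows,

$$x+\eta y<\ell t. \tag{6}$$

Whenever (6) holds, the parent makes its selection before $v$ can select $\mathsf A$. Hence $v$ does not select $\mathsf A$ in a slot with a request.

By (5) and (D2), we have $x\le\ell t-9.4\Delta+o(t)$ at the end of the release windows. During one window, $x$ rises by at most $2\eta\Delta+o(t)$. So $x\le\ell t-9\Delta$ throughout the first hold window. Since $(1-\eta)\ell t=\ell t-8\Delta$, bound (5) implies (6) in that window.

As long as (6) holds in the hold windows, $\mathsf A$ is selected only in even slots. By (D1), $y$ falls to at most $\iota+o(t)$ within $O(t/s_y)$ slots and stays there. This takes a negligible part of the first hold window. From then on, using $\eta\le\ell$,

$$x+\eta y\le\ell t-\Delta+\eta^2t/16+o(t)\le\ell t-\Delta/2+o(t).$$

A single step cannot close this gap. Induction on the slot proves (6) for all the hold windows.

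In these windows, $x$ therefore rises by at least $(2\eta-\kappa)s_k$ per slot whenever $x<\xi_kt$. We have $(6M-10)(2\eta-\kappa)>11.7$, while the release windows lower $x$ by at most $10\Delta+o(t)$. Each frame thus either raises $x$ by at least $\Delta$ or ends with $x\ge\ell t-\Delta-o(t)$.

More than $8M$ complete frames precede the window before $J$, and $\ell t=8M\Delta$. That window therefore starts with $x\ge\ell t-\Delta-o(t)$. During it and $J$, which are both release windows, we have $x\ge\ell t-3\Delta-o(t)$. By (D3), after the first $O(t/s_y)$ slots of these two windows,

$$y\ge\frac{1-3\eta/8}{1-\eta}\,\ell t-o(t)>(1+\eta/2)\ell t=\ell_kt.\qquad∎$$

**Lemma 4.** *In every slot $t\ge4t_0$ of the auxiliary run, some child of the root fires with weight greater than $t$.*

*Proof:* Let $J$ be the depth-$(D-1)$ window containing the slot, and let $j$ be its index. Choose bits with $\sum_{i=1}^{D-2}\beta_i2^{i-1}\equiv j\pmod{6M}$. Call a station of depth at most $D-1$ *active* if every non-root station on its path from the root has an own window containing $J$ and, if it has a bit, has the chosen bit.

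An active station of depth at most $D-3$ has one active child of each color. All $M^2$ children of an active station of depth $D-2$ are active.

Half of a window contains about $1/(2\tau)$ windows of the next depth, which is far more than $60M^2$. We can therefore apply Lemma 3 successively down the tree. Let $J^+$ be $J$ together with the last third of the preceding window. We obtain two facts:

- Every active station is powered throughout $J^+$.
- Every active station of depth $D-1$ has a powered child in each slot of $J^+$.

We now work up the tree. At each depth we discard $O(t/s_z)$ further slots at the start of $J^+$. The part of $J^+$ before $J$ has $\Theta(t/s_{D-1})$ slots, so no slot of $J$ is discarded.

*Depth $D-1$.* Let $v$ be an active station of this depth, with $z$-load $\rho_i$. Let $b(t)$ be the largest weight of a mode at a child of $v$. Then

$$b(t)\ge\ell_Dt>(1+\eta)\ell_{D-2}t,$$

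so by Lemma 2, $b(t)$ exceeds the weights of $\mathsf A$, $\mathsf B$ and $\mathsf I$ at $v$. Put $g=(z-b)/s_z$. If $g>0$, then $v$ fires. If $g<0$, a child selects first and occupies its upper port by (R2), so $v$ cannot select $\mathsf C$.

The children of $v$ have no $z$ register, so $b$ changes by at most $2s_y=2\tau s_z$ per slot. Hence

$$g(t+1)=g(t)+\rho_i-\mathbf 1\{v\text{ fires}\}+e(t),\qquad|e(t)|\le2\tau. \tag{7}$$

After $O(t/s_z)$ slots, we have $g\ge-1+\rho_i-2\tau$, and (7) preserves this bound. Since $\rho_i>3\eta$, whenever the fractional part of $g$ lies in $[\eta/2,5\eta/2]$, we then have $g>0$ and $v$ fires.

We use Weyl's theorem [14]. If $1,\rho_1,\dots,\rho_d$ are linearly independent over $\mathbb Q$, then the fraction of $p\in\{0,\dots,N-1\}$ for which $\vec\alpha+p\vec\rho$ lies in a given box of the torus tends to the volume of the box, uniformly in $\vec\alpha$.

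The box in which all $M^2$ coordinates avoid $[\eta,2\eta]$ has volume $(1-\eta)^{M^2}\le e^{-M}<\eta$. Fix $N_0$, independent of $\tau$, such that every orbit segment of length $N_0$ visits this box at most $\eta N_0$ times. Take $2\tau N_0\le\eta/2$, and apply (7) modulo one to the $M^2$ siblings. It follows that, in all but $\eta N_0$ of any $N_0$ consecutive slots, each active station of depth $D-2$ has a child firing with weight at least $\ell_Dt$.

*Depths $D-2,\dots,1$.* Fix constants, independent of $\tau$, with

$$(1+\eta)\ell_{D-2}=\zeta_0<\zeta_1<\dots<\zeta_{D-1}=\ell_D.$$

Then $\zeta_0>1$. By Lemma 2, all modes other than $\mathsf C$ at depths up to $D-1$ have weights less than $\zeta_0t$.

Let $v$ be active, of depth $k\in\{1,\dots,D-2\}$. Suppose that, in all but $\eta N_0$ of any $N_0$ consecutive slots, a child of $v$ fires with weight greater than $\zeta_kt$. We have just proved this for $k=D-2$.

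While $v$ has $z\le\zeta_kt$, such a child blocks mode $\mathsf C$ of $v$, except in slots of the color of $v$. In $N$ consecutive slots with $z\le\zeta_kt$, station $v$ thus selects $\mathsf C$ at most $2\eta N+N_0+1$ times. It does not select $\mathsf I$, and its $z$-load is $3\eta$. After $O(t/s_z)$ slots, the last-crossing argument therefore gives

$$z\ge\zeta_kt-o(t)>\zeta_{k-1}t.$$

Now consider a slot of the color of $v$. By (R2), a child selecting $\mathsf C$ leaves its upper port free. Modes $\mathsf A$, $\mathsf B$ and $\mathsf I$, both at $v$ and at its children, are lighter than mode $\mathsf C$ of $v$. Hence $v$ fires, with weight greater than $\zeta_{k-1}t$.

Every active station of depth $k-1$ has an active child of each color. It therefore has a child firing with weight greater than $\zeta_{k-1}t$ in every slot. This continues the induction, and the case $k=1$ proves the lemma. ∎

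*Proof of (a).* In each slot $t\ge4t_0$, the link given by Lemma 4 is heavier than both modes of the root. It occupies a lower port of the root by (R2). If the root's mode $\mathsf C$ is restored, it is therefore deleted before it can become a heaviest remaining link.

From slot $4t_0$ on, the auxiliary run is thus a run of MGMW in the full network, and the root's level is $t$. No queue vector occurs twice in this run, so its choices define a tie rule.

*Proof of (b).* Let $S_t$ be the schedule in slot $t$ of this run. In that slot, add an amount $\delta_t>0$ to the private edge of each link in $S_t$. Choose the $\delta_t$ small enough that:

- each amount is cleared in one slot by its link;
- each private edge, as a point-to-point link, remains lighter than that link; and
- the total added volume is at most $\epsilon$.

The links in $S_t$ become strictly heavier, and the other multiuser links keep their weights. Every link outside $S_t$ now meets a strictly heavier link of $S_t$.

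As long as MGMW has selected only links of $S_t$, any remaining link outside $S_t$ has such a heavier link remaining as well. So MGMW selects exactly $S_t$ under every tie rule. The added traffic is cleared, and the argument repeats in the next slot.

*Proof of (c).* Let $L_{MW}$ be the set of heaviest links for $\vec Q$, and let $W>0$ be their weight. Let $v$ be a deepest station having a link in $L_{MW}$. Whenever $L_{MW}$ is the set of heaviest links, MGMW selects one of its members at $v$ or at the parent of $v$.

Consider a convex combination $\vec\nu$ of such schedules. One of these two stations, say $w$, uses a member of $L_{MW}$ in schedules of total coefficient at least $1/2$. Let $\vec Q'$ be the restriction of $\vec Q$ to the edges of $L_{MW}$ that enter $w$. Then $\vec Q'\cdot\vec\nu\ge W/2$.

Every schedule has at most one link at $w$, so $\vec Q'\cdot\vec\mu\le W$ for all $\vec\mu\in\Lambda$. Hence $\sigma\vec\mu\succeq\vec\nu$ on the edges of $L_{MW}$ implies $\sigma\ge1/2$. ∎
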